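# Online Change-Point Detection in a Gaussian RKHS: A Sharp Regularization Transition for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how little regularization the sliding-window RKHS Pearson change detector can tolerate. The pre-change law is standard Gaussian in fixed dimension $d$, the kernel is Gaussian with fixed bandwidth, and both windows have length of order $n\to\infty$. The existing detection guarantee requires a regularization parameter $\rho\gtrsim n^{-1/2}$. For target run lengths $2n\le\gamma\le n^{1+o(1)}$, we find a sharp transition at a superpolynomially small $\rho$. There is an explicit scale $\kappa$ such that, if $\log(1/\rho)/\kappa\to\theta<\infty$, the smallest valid constant threshold is $n^{\theta-1+o(1)}$. For $\gamma\asymp n$,
$$\kappa\sim(\log n)^{3/2}\sqrt{\frac{\log\log n}{8(3d-1)}}.$$
Suppose also that $\gamma/n$ is at least a positive power of $\log n$ and that the change occurs at time $O(n)$. A fixed change with density ratio bounded above and below then has delay $n^{(1+\theta)/2+o(1)}$ for $0<\theta<1$, and passes through both windows undetected for $\theta>1$. For $0<\theta<1$, we also find the highest frequency of a sinusoidal change that the detector resolves, with its exact constant.

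## 1 Introduction

Many nonparametric methods for online change-point detection (CPD) compare a reference window with a window of recent observations. The comparison may use the maximum mean discrepancy (Kalinke & Gavioli-Akilagun, 2025) or an estimated density ratio (Liu et al., 2013). Least-squares density-ratio methods invert an empirical second-moment operator, and therefore depend on a regularization parameter $\rho$.

Anonymous (2026) analyzes such a detector, built on the Pearson divergence in a reproducing kernel Hilbert space (RKHS). For windows of length about $n$ and a polynomial target run length $\gamma$, that paper's threshold has order $\log\gamma/(\rho n)$. Its detection bounds assume $n\gtrsim\rho^{-2}$, although its synthetic experiments show no loss of power at much smaller $\rho$. It proposes Gaussian data with a Gaussian kernel as a model in which the threshold might be reduced.

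Related guarantees also stop at polynomial regularization. Those for spectrally regularized two-sample tests assume $\rho\gtrsim(\log n)/n$ (Hagrass et al., 2024; Hagrass & Sriperumbudur, 2026). Those for kernel density-ratio estimators and tests use larger values (Kanamori et al., 2012; Ribero et al., 2026). Bach (2026) treats vanishing regularization in a Gaussian model with linear features. To our knowledge, the point at which the kernel Pearson detector actually fails has not been identified.

We locate this point in the Gaussian model by reducing the question to polynomial extrapolation from a random sample. The link between kernel leverage and extremal functions comes from Pauwels et al. (2018). We also draw on ideas from analytic extrapolation (Demanet & Townsend, 2019), polynomials bounded on finite sets (Coppersmith & Rivlin, 1992), anisotropic polynomial meshes (Dubiner, 1995), and RKHS covering numbers (Zhou, 2002).

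All results are asymptotic, with fixed dimension and bandwidth and comparable windows. They hold in the regimes defined in Section 2.2.

- **Optimal false-alarm threshold.** We prove upper and lower bounds with matching exponents on the smallest constant threshold that attains a prescribed run length.
- **Exact delay exponent and a failure transition.** For changes at time $O(n)$ with two-sided bounded density ratio, we show how the delay deteriorates as $\rho$ decreases and where detection stops. Exact calibration of the threshold does not prevent this.
- **Resolution limit.** We find the regularizations, on the critical scale, that detect a sinusoidal change of given frequency. Some detected changes have a population regularized divergence smaller than every power of $1/n$.

## 2 The RKHS Pearson Detector in the Gaussian Model

### 2.1 Problem statement

The observations $Z_1,Z_2,\ldots\in\mathbb R^d$ are independent, with law $P$ up to time $t_0$ and law $Q$ afterwards. The null hypothesis is $t_0=\infty$. For $t\ge n$, let $\hat P_t$ and $\hat Q_t$ be the empirical laws of $Z_{t-n+1},\ldots,Z_t$ and $Z_{t+1},\ldots,Z_{t+m}$.

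Write $Pf=\int f\,dP$ and $k_x=k(\cdot,x)$, and let $\|\cdot\|$ be the norm of the RKHS $\mathcal H_k$. Define
$$\hat\Delta_t=\int k_x\,d(\hat Q_t-\hat P_t),\qquad \hat A_t=\int k_x\otimes k_x\,d\hat P_t+\rho I.$$
The statistic of Anonymous (2026) is $\hat\chi^2_{\rho,t}=s_t^2/2$, where
$$s_t=\|\hat\Delta_t\|_{\hat A_t^{-1}}=\sup_{f\in\mathcal F_t}|\hat Q_tf-\hat P_tf|,\qquad \mathcal F_t=\{f:\hat P_tf^2+\rho\|f\|^2\le1\}.$$
For a constant threshold $\nu$, the detection index and the delay are
$$T=\inf\{t\ge n:\hat\chi^2_{\rho,t}>\nu\},\qquad D=(T+m-t_0-1)_+.$$
The optimal threshold for an average run length (ARL) of at least $\gamma$ is
$$\nu^*=\inf\{\nu>0:\mathbb E_\infty[T]\ge\gamma\}.$$

### 2.2 Asymptotic regimes

**Assumption 2.1.** *The law $P$ is $\mathcal N(0,I_d)$ and $k(x,y)=\exp(-|x-y|^2/(2\sigma^2))$, with $d\ge1$ and $\sigma>0$ fixed. As $n\to\infty$,*
$$m\le n=O(m),\qquad 2n\le\gamma\le n^{O(1)},\qquad 0\le\log(1/\rho)\le n^{o(1)}.$$

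This assumption is in force throughout. Set
$$\ell=\log n,\qquad h=\log\frac\gamma n+\frac{3d-1}{2}\log\ell,\qquad \kappa=\frac\ell4\sqrt{\frac\ell h}\,\log\frac\ell h.$$
We consider two regimes, each with an exponent $\theta\in[0,\infty)$.

- **Regime I (near-linear ARL).** Here $\gamma=n^{1+o(1)}$ and $\log(1/\rho)/\kappa\to\theta$.
- **Regime II (long polynomial ARL).** Here $\rho=n^{-a}$ and $\gamma=n^b$, with fixed $a\ge0$ and $b>\max\{1,(1+\sigma^2/2)a\}$. We put $\theta=(a-1)_+$.

A change is called *bounded* if $1/C_0\le dQ/dP\le C_0$ for a constant $C_0$ independent of $n$.

## 3 False-alarm control

The first result gives the exponent of the optimal threshold. Proofs for this section are in Appendix A.4.

**Theorem 3.1 (Optimal threshold).** *In Regime I and in Regime II,*
$$\nu^*=n^{\theta-1+o(1)}.$$

In Regime I, every polynomially small $\rho$ has $\theta=0$. For these values, the analytic threshold of Anonymous (2026) can be reduced by a factor $\rho^{-1}n^{o(1)}$, and no further.

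The scale $\kappa$ has the following interpretation. On the region occupied by the data, a function of norm $\rho^{-1/2}$ behaves like a polynomial of degree $J$, where $J\log(J/\ell)\approx\log(1/\rho)$. The reference window controls this polynomial on a ball. The most extreme of $\gamma$ observations lies outside that ball by a relative distance $h/(2\ell)$. Over this distance, the polynomial can grow by $e^{J\sqrt{h/\ell}}\approx n^{\theta/2}$. The dimension enters $h$ because a polynomial can be made to vanish at the outermost reference points at negligible cost.

The same transition governs a single evaluation of the statistic.

**Corollary 3.1 (Null statistic).** *Suppose that*
$$\log(1/\rho)=(\theta+o(1))(\log n)^{3/2}\sqrt{\frac{\log\log n}{8(3d-1)}},\qquad 0\le\theta<\infty.$$
*Under the null, $\log\hat\chi^2_{\rho,n}/\log n\to\theta-1$ in probability. In particular, the statistic tends to zero if $\theta<1$ and to infinity if $\theta>1$.*

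## 4 Miss-detection probability and detection delay

In this section, $n+m\le t_0=O(n)$. In Regime I, we also assume $\gamma\ge n(\log n)^c$ for some $c>0$. We say that the change is *missed* if $\mathbb P(T\le t_0+n)\to0$. At index $t_0+n$, both windows contain only post-change observations. Proofs are in Appendix A.5.

### 4.1 Detection delay

**Theorem 4.1 (Delay and failure).** *In either regime, under the conditions above, the following hold for every $\varepsilon>0$.*

*(a) If $\theta<1$, $Q\ne P$ is fixed, and $\nu\le n^{o(1)}\nu^*$, then $\mathbb P(D>n^{(1+\theta)/2+\varepsilon})\to0$.*

*(b) If $0<\theta\le1$, the change is bounded, and $\nu\ge\nu^*$, then $\mathbb P(D\le n^{(1+\theta)/2-\varepsilon})\to0$.*

*(c) If $\theta>1$ and $\nu\ge\nu^*$, every bounded change is missed.*

Thus, in Regime I, the requirement $\rho\gtrsim n^{-1/2}$ can be relaxed to $\rho\ge e^{-(1-\varepsilon)\kappa}$, and the constant $1$ is optimal. The failure in (c) is caused by extreme nominal observations. The population divergence only increases as $\rho$ decreases.

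### 4.2 Resolution limit

Small regularization is useful because it reveals fine changes. Consider the family
$$\frac{dQ_\omega}{dP}(x)=1+\frac12\sin(\omega x_1),\qquad\text{and set}\qquad \omega_*=\frac{\ell}{\sqrt{8h}}.$$

**Theorem 4.2 (Resolution).** *In Regime I, under the conditions above, let $\theta>0$, $Q=Q_\omega$, and $\omega/\omega_*\to w\in(0,\infty)$.*

*(a) If $w^2<\theta<1$ and $\nu\le n^{o(1)}\nu^*$, then $\mathbb P(D<m)\to1$.*

*(b) If $\theta<w^2$ or $\theta>1$, the change is missed for every $\nu\ge\nu^*$.*

Up to endpoints, the successful values of $\theta>0$ form the interval $(w^2,1)$. This interval is empty above the frequency $\omega_*$, whatever the fixed bandwidth. Since $s_t$ is nonincreasing in $\rho$, part (b) also shows that polynomially small $\rho$ misses these changes at every threshold $\nu\ge n^{-1+\varepsilon}$.

The population regularized divergence does not explain part (a). Let $\Delta=\int k_x\,d(Q_\omega-P)$. By Bochner's formula, with $W\sim\mathcal N(0,\sigma^{-2}I_d)$,
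$$\|\Delta\|^2\le\mathbb E\,e^{-|W-\omega e_1|^2}\le e^{-\sigma^2\omega^2/(\sigma^2+2)}.$$
Since $\ell+\kappa=o(\omega_*^2)$, the divergence $\chi^2_\rho(P|Q_\omega)\le\|\Delta\|^2/(2\rho)$ is smaller than every power of $1/n$. The detector succeeds because it can use functions that are very large outside the range of the sample.

## 5 Detector-tuning guidelines

The results involve iterated logarithms. They describe trade-offs and should not be read as numerical prescriptions for small windows.

**Regularization $\rho$ (resolution and delay).** In Regime I, for $0<\theta<1$, the highest resolved frequency is asymptotic to $\sqrt\theta\,\omega_*$. The delay exponent for fixed bounded changes is $(1+\theta)/2$. Decreasing $\rho$ raises both.

**Run length $\gamma$ (extreme observations).** A longer run meets more extreme observations and needs more regularization. For $\gamma=n^b$ with $b>2+\sigma^2$, Regime II places the transition at $\rho=n^{-2}$.

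**Normalization (use of both windows).** Pooled normalization is used by Harchaoui et al. (2008) and Yamada et al. (2013). It removes the transition.

**Proposition 5.1 (Pooled statistic).** *Add $\int k_x\otimes k_x\,d\hat Q_t$ to $\hat A_t$. Under Assumption 2.1 alone, the resulting detector has $\nu^*=n^{-1+o(1)}$. For $t_0\ge n+m$, it satisfies Theorem 4.1(a) with $\theta=0$.*

## 6 Conclusion and perspectives

In the Gaussian model, we determined the optimal threshold exponent of the RKHS Pearson detector in two run-length regimes, and located the regularization at which it stops detecting bounded changes. Several questions remain.

**Other parameter ranges.** We do not determine the exponent for polynomial run lengths between the two regimes. The detection results leave open the boundary values of $\theta$ and the range $\log(1/\rho)/\kappa\to\infty$.

**Other models and thresholds.** Growing dimension, non-Gaussian tails, and thresholds that depend on the current windows are not covered.

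## A Appendices

Throughout, $n$ is large, $c$ and $C$ are positive constants independent of $n$, and all $o(1)$ terms are deterministic. The abbreviation w.h.p. means with probability tending to one. Write $\mathbb B(r)=\{x:|x|\le r\}$ and $M_p(r)=\max_{\mathbb B(r)}|p|$.

### A.1 Polynomial tools

We use five published facts.

**(F1)** (Bernstein's lemma; Ransford, 1995.) A univariate complex polynomial $g$ of degree at most $J$ satisfies
$$|g(z)|\le e^{J|\operatorname{Im}\arccos z|}\max_{[-1,1]}|g|,\qquad z\in\mathbb C.$$
The factor is at most $(1+2|z|)^J$, and at most $e^{J\sqrt{2\delta}}$ at $z=1+\delta$, $\delta\ge0$. Restricting a polynomial $p$ of degree at most $J$ on $\mathbb R^d$ to lines through the origin gives
$$M_p(r')\le M_p(r)\exp\big(J\sqrt{2(r'-r)/r}\big),\qquad r'\ge r>0.\tag{A.1}$$

**(F2)** (Trefethen, 2013, Theorem 8.2.) Let $F$ be entire, real on $\mathbb R$, and bounded by $M$ on the ellipse $\{r\cos(u+i\delta):u\in\mathbb R\}$. On $[-r,r]$, it is within $2Me^{-J\delta}/(e^\delta-1)$ of a real polynomial of degree at most $J$.

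**(F3)** (Brudnyi & Ganzburg, 1973.) If $V\subset\mathbb R^d$ is a convex body, $E\subset V$ has positive volume $|E|$, and $\deg q\le N$, then
$$\sup_V|q|\le(4d|V|/|E|)^N\sup_E|q|.$$

**(F4)** (Kleitman, 1970.) Take $j$ vectors of norm greater than $H$ in a Hilbert space. Their sum with independent uniform signs lies in any given closed ball of radius $H$ with probability at most $b_j=2^{-j}\binom j{\lfloor j/2\rfloor}$.

**(F5)** (Steinwart et al., 2006.) The space $\mathcal H_k$ consists of the functions $f(x)=e^{-|x|^2/(2\sigma^2)}\sum_\alpha c_\alpha x^\alpha$ for which $\|f\|^2=\sum_\alpha c_\alpha^2\sigma^{2|\alpha|}\alpha!$ is finite. This norm is translation invariant.

**Lemma A.1.** *Fix $c_0>0$ and let $J\ge4\ell$.*

*(a) On $\mathbb B(c_0\sqrt\ell)$, every $f\in\mathcal H_k$ is within $\|f\|(C\ell/J)^{J/2}$ of a polynomial of degree at most $J$.*

*(b) If $\deg p\le J$, $M_p(\sqrt\ell)\le2$, and $|z|\le c_0\sqrt\ell$, then $\|p\,k_z\|^2\le(CJ/\ell)^J$.*

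*Proof.* (a) By (F5) and Cauchy–Schwarz, $f$ extends to an entire function with $|f(z)|\le\|f\|e^{|z|^2/\sigma^2}$ on $\mathbb C^d$. For $|x|\le c_0\sqrt\ell$, apply Cauchy's estimate to $\zeta\mapsto f(\zeta x)$ on the circle of radius $\sqrt{J/\ell}\ge2$. The homogeneous Taylor term of degree $j$ is at most $\|f\|e^{CJ}(\ell/J)^{j/2}$. Sum over $j>J$.

(b) The polynomial is bounded by $2$ on the cube of half-side $\sqrt{\ell/d}$. Applying (F1) in each variable bounds it by $C^J$ on the complex polydisc of radius $\sqrt\ell$ about $z$. Its Taylor coefficients at $z$ therefore satisfy $|c_\alpha|\le C^J\ell^{-|\alpha|/2}$. Now use (F5) and $\alpha!\le J^{|\alpha|}$, noting that there are at most $(J+1)^d$ coefficients. □

In Regime I, $\log\ell\le h=o(\ell)$ and $\ell=o(\kappa)$. For fixed $\vartheta>0$, define
$$J(\vartheta)=\Big\lceil\tfrac\vartheta2\,\ell\sqrt{\ell/h}\Big\rceil.$$
Every $J\sim J(\vartheta)$ satisfies $\ell=o(J)$ and $J=o(\ell^{3/2})$. Moreover, for each fixed $C>0$,
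$$(CJ/\ell)^J=e^{(\vartheta+o(1))\kappa},\qquad e^{J\sqrt{h/\ell}}=n^{\vartheta/2+o(1)},\qquad J/\sqrt{2\ell}\sim\vartheta\omega_*.\tag{A.2}$$

### A.2 Uniform control of the sliding statistic

In Appendices A.2 and A.3, the stream is either nominal, in which case we put $Q=P$, or has a bounded change. Let $\pi_t$ be the fraction of post-change observations in the test window.

Fix $c_0\ge2$ so large that $\mathbb B=\mathbb B(c_0\sqrt\ell)$ satisfies $\gamma P(\mathbb B^c)\to0$. Let $f_L$ denote $f$ clipped to $[-L,L]$ and set to zero outside $\mathbb B$.

**Lemma A.2.** *Let $E$ be a deterministic Borel set, possibly depending on $n$. There is $\Lambda=n^{o(1)}$ such that the following holds w.h.p. For all $n\le t\le3\gamma$, all $f\in\mathcal F_t$, and all $L\ge\sqrt n$ bounding $|f|$ on both windows,*
$$|\hat Q_tf-\hat P_tf|\le\pi_t|(Q-P)f_L|+\Lambda L/n,\tag{A.3}$$
$$P(|f_L|\mathbf 1_E)\le C\hat P_t(E)^{1/2}+\Lambda L/n.\tag{A.4}$$
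*In particular, taking $E=\mathbb R^d$,*
$$|\hat Q_tf-\hat P_tf|\le C\pi_t+C\Lambda L/n.\tag{A.5}$$

*Proof.* W.h.p., all $Z_i$ with $i\le4\gamma$ lie in $\mathbb B$. Let $\mathcal G=\{f_1:\|f\|\le\rho^{-1/2}\}$.

Take $J=\lceil C(\ell+\log(1/\rho))\rceil$ with $C$ large. By Lemma A.1(a), each such $f$ is within $1/(2n)$ on $\mathbb B$ of a polynomial of degree at most $J$, bounded there by $2\rho^{-1/2}$. The usual volume argument, followed by clipping, gives a uniform $1/n$-net of $\mathcal G$ with log-cardinality at most
$$(J+1)^d\log(1+8n\rho^{-1/2})=n^{o(1)}.$$

Let $P_i$ be the law of $Z_i$. Apply Bernstein's inequality and a union bound over this net and the $O(\gamma)$ windows. For some $1\le\Lambda_0=n^{o(1)}$, w.h.p.,
$$\Big|\sum_{i\in I}\big(u(Z_i)-P_iu\big)\Big|\le\sqrt{\Lambda_0\,nPg^2}+\Lambda_0\tag{A.6}$$
for all windows $I$, all $g\in\mathcal G$, and $u\in\{g,g^2,|g|\mathbf 1_E\}$. Here we used $|u|\le|g|\le1$ and $P_i\le C_0P$. Passing from the net to $\mathcal G$ changes each sum, and also $\sqrt{nPg^2}$, by $O(1)$.

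Given $t,f,L$, put $g=f_L/L\in\mathcal G$. It equals $f/L$ on both windows, so its sum of squares over the reference window is at most $n/L^2\le1$. Taking $u=g^2$ in (A.6) and using $P_i\ge P/C_0$ gives $nPg^2\le C\Lambda_0$. The right side of (A.6) is therefore at most $C\Lambda_0$.

The averaged laws of the two windows differ by $\pi(Q-P)$ for some $0\le\pi\le\pi_t$. Hence the choice $u=g$ gives (A.3). The choice $u=|g|\mathbf 1_E$ gives (A.4), because $\hat P_t(|f|\mathbf 1_E)\le\hat P_t(E)^{1/2}$. □

### A.3 Extrapolation from a Gaussian sample

**Lemma A.3.** *There is $c_1>0$ with the following property. Let $J\ge1$, $0<\eta\le1/10$, and $\eta\log(J/\eta)\le c_1$. If a real polynomial $g$ of degree at most $J$ satisfies $g(0)=1$ and $|g(u)|\le e^{2\eta|u|}$ on $\mathbb R$, then $g(1)\ge1/2$.*

*Proof.* Put $A=J/\eta\ge10$. For $|u|>A$, (F1) gives $\log|g(u)|\le2J+J\log(3|u|/A)$.

At a nonreal point $z$, $\log|g(z)|$ is at most the Poisson integral of $\log|g|$ over $\mathbb R$, as one checks for each linear factor. For $|z|\le5$, the Poisson kernel has mass one and is at most $7/u^2$ when $|u|\ge10$. Thus
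$$\log|g(z)|\le20\eta+28\eta\int_{10}^A\frac{du}u+14J\int_A^\infty\frac{2+\log(3u/A)}{u^2}\,du\le C\eta\log A.$$
For small $c_1$, it follows that $|g|\le3/2$ on $|z|\le5$. Schwarz's lemma applied to $g-1$ gives $|g(1)-1|\le1/2$. □

**Lemma A.4.** *Let $\gamma=n^{1+o(1)}$ and $1\le J=o(\ell^{3/2})$. Define $R$ by*
$$R^2/2=\log\gamma+\tfrac{d-2}2\log\ell+\log h.$$
*W.h.p., all $Z_i$ with $i\le4\gamma$ lie in $\mathbb B(R)$, and*
$$M_p(R)\le2e^{(1+o(1))J\sqrt{h/\ell}}\max_{t-n<i\le t}|p(Z_i)|$$
*for all $n\le t\le3\gamma$ and all real polynomials $p$ of degree at most $J$.*

*Proof.* The first claim follows from $P(|Z|>R)\le CR^{d-2}e^{-R^2/2}\le C/(\gamma h)$. Define
$$r_0^2/2=\ell-(d+\tfrac12)\log\ell-(2d+2)\log h,\qquad \eta=h^{-2}.$$
Then $R\sim r_0\sim\sqrt{2\ell}$ and $(R^2-r_0^2)/2\sim h$. Consequently,
$$2(R-r_0)/r_0\sim h/\ell.\tag{A.7}$$

**Every small cell is sampled.** For $|x|\le r_0+1/r_0$, let
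$$\mathcal C(x,\eta)=\{x+\xi:\ |\xi|\le\eta/\ell,\ |\langle x,\xi\rangle|\le\eta/\ell\}.$$
The cell $\mathcal C(x,\eta/2)$ has volume at least $c(\eta/\ell)^d\ell^{-1/2}$. Each $Z_i$ has density at least $ce^{-r_0^2/2}$ on it, and so falls in it with probability at least $ch^2/n$.

Take an $\ell^{-4}$-net of $\mathbb B(r_0+1/r_0)$ with $\ell^{O(1)}$ points. Since $\eta/\ell\ge\ell^{-3}$, each $\mathcal C(x,\eta)$ contains $\mathcal C(x',\eta/2)$ for a nearest net point $x'$.

Divide time into consecutive blocks of length $\lfloor n/2\rfloor$. The probability that some complete block before time $4\gamma$ misses some net cell is at most
$$C(\gamma/n)\,\ell^{O(1)}e^{-ch^2}\le e^{Ch-ch^2}\to0.$$
Each reference window contains a complete block. Hence, w.h.p., every reference window meets every $\mathcal C(x,\eta)$.

**Choice of a radius.** Fix $p\ne0$ and choose $r\ge r_0$ maximizing $M_p(r)e^{-\ell^{3/2}r}$. By (A.1),
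$$\ell^{3/2}(r-r_0)\le J\sqrt{2(r-r_0)/r_0},$$
so $r\le r_0+1/r_0$. Take $x\in\mathbb B(r)$ with $|p(x)|=M_p(r)$, and a reference observation $x+\xi\in\mathcal C(x,\eta)$.

For real $u$, we have $|x+u\xi|\le r+\delta_1+\delta_2$, where
$$\delta_1=\frac{\eta|u|}{\ell r},\qquad \delta_2=\frac{\eta^2u^2}{2\ell^2r}.$$
Use the maximality of $r$ for the increment $\delta_1$, and (A.1) for $\delta_2$. Since $\sqrt{2\delta_2/r}=\delta_1$ and $r\ge\sqrt\ell$,
$$|p(x+u\xi)|\le M_p(r)e^{(\ell^{3/2}+J)\delta_1}\le|p(x)|e^{2\eta|u|}.$$
Also $\eta\log(J/\eta)\le C/h\to0$. Lemma A.3 now gives $M_p(r_0)\le M_p(r)\le2|p(x+\xi)|$. Conclude with (A.1) and (A.7). □

### A.4 Proofs for false-alarm control

#### A.4.1 Upper bounds in Theorem 3.1

Suppose that, w.h.p. under the null, a deterministic $L\ge\sqrt n$ bounds every $f\in\mathcal F_t$ on both windows for all $t\le3\gamma$. By (A.3), the threshold $(\Lambda L/n)^2$ gives $T>3\gamma$ w.h.p. Hence
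$$\nu^*\le n^{-2+o(1)}L^2.\tag{A.8}$$

In Regime II, take $L=\max\{\sqrt n,\rho^{-1/2}\}$, using $|f|\le\|f\|$.

In Regime I, fix $\theta_1>\theta$ and put $J=J(\theta_1)$. By Lemma A.1(a) and (A.2), each $f\in\mathcal F_t$ is within $e^{-(\theta_1-\theta-o(1))\kappa/2}\le1/n$ on $\mathbb B$ of a polynomial of degree at most $J$. On the reference window, $|f|\le\sqrt n$. Lemma A.4 therefore allows $L=n^{(1+\theta_1)/2+o(1)}$. Apply (A.8) and let $\theta_1\downarrow\theta$.

#### A.4.2 From extreme observations to alarms

Under the null, the statistics at indices $n+j(n+m)$, $j\ge0$, are i.i.d. If each exceeds the threshold with probability $\mathsf p$, then
$$\mathbb E_\infty[T]\le n+2n(1/\mathsf p-1).\tag{A.9}$$
The fixed function $k_0/2$ belongs to $\mathcal F_n$. By the central limit theorem, $s_n>n^{-1/2-\varepsilon}$ w.h.p. for each $\varepsilon>0$. Since $\gamma\ge2n$, (A.9) gives $\nu^*\ge n^{-1-o(1)}$. This settles $\theta=0$. For $\theta>0$, we use the following lemma.

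**Lemma A.5.** *Let $S$ be a Borel set with $G=\gamma P(S)\to\infty$. Let $Y\sim P(\cdot\mid S)$, $Y'\sim P$, and a nominal reference window $X$ be independent. Suppose that $\|k_Y-k_{Y'}\|_{\hat A_n^{-1}}>H$ w.h.p., for a deterministic $H>0$. Then $\nu^*\ge H^2/(8m^2)$. If $\gamma=2n$, then also $s_n>H/(2m)$ w.h.p. under the null.*

*Proof.* Let $\mathsf p(X)=\mathbb P_\infty(s_n>H/(2m)\mid X)$ and $\mathsf p=\mathbb E\,\mathsf p(X)$. Draw two independent nominal test windows $(Y_j)$ and $(Y'_j)$, and set $\xi_j=k_{Y_j}-k_{Y'_j}$. If both statistics are at most $H/(2m)$, then $\|\sum_j\xi_j\|_{\hat A_n^{-1}}\le H$.

Let $U$ count the $\xi_j$ whose $\hat A_n^{-1}$-norm exceeds $H$. The $\xi_j$ are independent and symmetric, so we may multiply them by independent uniform signs. Condition on the $\xi_j$ and on the signs of those not counted by $U$. Then (F4) gives
$$(1-\mathsf p(X))^2\le\mathbb E[b_U\mid X].$$

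Given $X$, the variable $U$ is binomial. By the hypothesis and Markov's inequality, its mean is w.h.p. at least $x=mP(S)/2$. We have $b_j\le1/2$ for $j\ge1$, and $b_j\to0$. Therefore $\mathsf p\ge c\min\{1,x\}$, and $\mathsf p\to1$ along any subsequence on which $x\to\infty$.

Apply (A.9) with threshold $H^2/(8m^2)$. Along the indices with $\gamma\le n\sqrt G$, we have $x\to\infty$, so $\mathbb E_\infty[T]=n+o(n)<\gamma$. This case includes $\gamma=2n$. Along the other indices, $\mathbb E_\infty[T]\le C(n+\gamma/G)=o(\gamma)$. □

#### A.4.3 Lower bound in Regime I

Fix $0<\theta'<\theta$, and put $J=J(\theta')$ and $N=\lfloor\ell/(\log\ell)^2\rfloor$. In this subsection, define $R$ and $r$ by
$$R^2/2=\log\gamma+\tfrac{d-2}2\log\ell-\log h,$$
$$r^2/2=\ell-(d+\tfrac12)\log\ell+(2d+1)\log\log\ell.$$
Then $R\sim r\sim\sqrt{2\ell}$ and $(R^2-r^2)/2\sim h$. The shell $S=\{R\le|y|\le R+1/R\}$ satisfies $\gamma P(S)\ge ch\to\infty$.

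**Fixing the direction.** By orthogonal invariance, the law of $\|k_y-k_{Y'}\|_{\hat A_n^{-1}}$ depends on $y$ only through $|y|$. To verify the hypothesis of Lemma A.5, we may thus draw $Y$ from $P$ conditioned on
$$S_1=\{y\in S:\ |y/|y|-e_1|\le1/R\}.$$
This set has volume at least $c/R$, and the density of $Y$ is comparable to the uniform density on it. Its points satisfy $y_1\ge R-1/R$ and $|y-Re_1|\le2$.

**Removing the outer reference points.** The expected number of reference points with $|x_1|>r$ is at most
$$Cne^{-r^2/2}/r\le C\ell^d/(\log\ell)^{2d+1}=o(N^d).$$
W.h.p., there are fewer than $\binom{N+d}d$ of them. In that case, a nonzero polynomial $q$ of degree at most $N$ vanishes at all of them. Choose it using only the reference window, and normalize it so that $M_q(2R)=1$.

By (F3), the subset of $\mathbb B(2R)$ on which $|q|\le\ell^{-(d+2)N}$ has volume $O(\ell^{-d/2-2})=o(|S_1|)$. Since $Y$ is independent of the reference window, w.h.p.
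$$|q(Y)|\ge\ell^{-(d+2)N}=n^{-o(1)}.$$

**The test function.** Let $\mathsf C_J$ be the Chebyshev polynomial of the first kind, and define
$$v(x)=\exp\Big(\frac{Rx_1}2-\frac{R^2}4-\frac{|x-Re_1|^2}{2\sigma^2}\Big),\qquad f(x)=\mathsf C_J(x_1/r)\,q(x)\,v(x).$$
Completing the square gives $v=e^{O(\ell)}k_z$ with $z=(1+\sigma^2/2)Re_1$. The polynomial factor of $f$ has degree at most $J+N\sim J$ and is bounded by $1$ on $\mathbb B(\sqrt\ell)$. Lemma A.1(b) and (A.2) give
$$\|f\|^2\le e^{(\theta'+o(1))\kappa}\le1/\rho.$$

W.h.p., the reference window lies in $\mathbb B(2R)$. At each reference point, either $q=0$ or $|\mathsf C_J(x_1/r)|\le1$, so $|f|\le v$ there. Moreover, $Pv^2\le\int e^{Rx_1-R^2/2}\,dP=1$. Markov's inequality gives $\hat P_nf^2\le\ell$ w.h.p., and hence $f/\sqrt{\ell+1}\in\mathcal F_n$. Similarly, w.h.p. $|Y'|\le r$ and $|f(Y')|\le v(Y')\le\ell$.

On $S_1$, we have $v\ge ce^{R^2/4}=n^{1/2+o(1)}$ and $y_1/r\ge1+(1-o(1))h/(2\ell)$. Since $\mathsf C_J(u)=\cosh(J\operatorname{arcosh}u)$ for $u\ge1$,
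$$\mathsf C_J(y_1/r)\ge\tfrac12e^{(1-o(1))J\sqrt{h/\ell}}=n^{\theta'/2-o(1)}.$$
Combining these bounds, w.h.p.
$$\|k_Y-k_{Y'}\|_{\hat A_n^{-1}}\ge\frac{|f(Y)-f(Y')|}{\sqrt{\ell+1}}\ge n^{(1+\theta')/2-o(1)}.$$
Lemma A.5 yields $\nu^*\ge n^{\theta'-1-o(1)}$. Let $\theta'\uparrow\theta$.

#### A.4.4 Lower bound in Regime II

We may assume $a>1$. Let $S=\{|y|^2\ge(\sigma^2+2)a\ell\}$. Then $P(S)=n^{-(1+\sigma^2/2)a+o(1)}$, so $\gamma P(S)\to\infty$. For $y\in S$, a Gaussian integral gives
$$Pk_y^2\le e^{-|y|^2/(\sigma^2+2)}\le\rho.$$
By Markov's inequality, w.h.p. $\hat P_nk_Y^2\le\ell\rho$ and $k(Y,Y')\le1/2$. Testing against $k_Y$ gives
$$\|k_Y-k_{Y'}\|_{\hat A_n^{-1}}\ge\tfrac12\big((\ell+1)\rho\big)^{-1/2}.$$
Lemma A.5 yields $\nu^*\ge n^{a-2-o(1)}$. This completes the proof of Theorem 3.1. □

#### A.4.5 Proof of Corollary 3.1

Take $\gamma=2n$. Then $h\sim\frac{3d-1}2\log\ell$, so $\kappa\sim\ell^{3/2}\sqrt{\log\ell/(8(3d-1))}$. Appendix A.4.1 bounds $s_n$ from above w.h.p. Appendices A.4.2 and A.4.3 bound it from below w.h.p. Both exponents can be made arbitrarily close to $(\theta-1)/2$. □

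### A.5 Proofs for miss-detection probability and detection delay

#### A.5.1 Proof of Theorem 4.1

It suffices to consider small $\varepsilon$.

**Part (a).** Put $j=\lfloor n^{(1+\theta)/2+\varepsilon}\rfloor\le m$ and $t=t_0-m+j$. The Gaussian kernel is characteristic, so $\Delta=\int k_x\,d(Q-P)\ne0$. By independence,
$$\mathbb E\|\hat\Delta_t-(j/m)\Delta\|^2\le1/n+1/m.$$
Since $\hat A_t\preceq2I$, w.h.p. $s_t\ge cn^{(\theta-1)/2+\varepsilon}$. By Theorem 3.1, this exceeds $\sqrt{2\nu}$, and so $D<j$.

**Parts (b) and (c).** We apply Lemmas A.2 and A.4 with the shorter horizon $\gamma_0=t_0+n=O(n)$. Let $h_0$ and $R_0\sim\sqrt{2\ell}$ be the corresponding quantities in Lemma A.4. In Regime I, the assumption $\gamma\ge n\ell^c$ gives $\limsup h_0/h<1$.

In Regime I, take $J=J(\theta_1)$, still defined using $h$, with $\theta_1>\theta$ sufficiently close to $\theta$. In Regime II, take $J=\lceil C\ell\rceil$ with $C$ large. In both cases,
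$$\limsup\ \frac{2J\sqrt{h_0/\ell}}{\ell}<\theta'<\theta$$
for some $\theta'>0$.

By Lemmas A.1(a) and A.4, w.h.p. all observations up to time $4\gamma_0$ lie in $\mathbb B(R_0)$ and the following holds. For every $n\le t\le t_0+n$ and $f\in\mathcal F_t$, there is a polynomial $p$ of degree at most $J$ with
$$|f-p|\le1/n\quad\text{and}\quad |f|,|p|\le L:=n^{(1+\theta')/2}\qquad\text{on }\mathbb B(R_0).\tag{A.10}$$
Hence (A.5) gives $s_t\le C\pi_t+n^{(\theta'-1)/2+o(1)}$, whereas $\sqrt{2\nu}\ge n^{(\theta-1)/2-o(1)}$.

If $\theta>1$, no alarm occurs, because $\pi_t\le1$. This proves (c). If $\theta\le1$, put $j=n^{(1+\theta)/2-\varepsilon}$. The event $D\le j$ requires an alarm at an index $t\le t_0-m+1+j$. At these indices, $\pi_t\le(j+1)/m=o(\sqrt\nu)$. This proves (b). □

#### A.5.2 Proof of Theorem 4.2(a)

Since $w^2<\theta<1$, we can choose $\theta'<\theta<\beta<1$ and $\lambda<1$ with $w\sqrt\beta<\lambda\theta'$. Put
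$$J=J(\theta'),\qquad r=\sqrt{2\ell},\qquad x_0=r\sqrt{1-\beta},\qquad A=\frac3{1-\lambda},\qquad \delta=\frac{A\ell}J\to0.$$
Let $\psi(x)=e^{-(x-x_0)^2/(2\tau^2)}$, with a constant $\tau>0$ chosen below.

**Approximating a localized sinusoid.** By (A.2), $\omega r\sim(w/\theta')J$. At $z=r\cos(u+i\delta)$, we therefore have, uniformly in real $u$,
$$\frac{\log|\psi(z)\sin(\omega z)|}{\ell}\le\frac{Aw}{\theta'}|\sin u|-\frac{(\cos u-\sqrt{1-\beta})^2}{\tau^2}+o(1).$$
The first term is at most $A\lambda$ when $\cos u$ lies in a fixed neighborhood of $\sqrt{1-\beta}$. Choose $\tau$ so small that the second term cancels the first outside that neighborhood.

By (F2), a polynomial $p$ of degree at most $J$ approximates $\psi(x)\sin(\omega x)$ on $[-r,r]$ with error at most $n^{A\lambda-A+o(1)}\le n^{-2}$.

**Evaluating the statistic.** Define
$$f(x)=p(x_1)k(x,x_0e_1),\qquad v(x)=\psi(x_1)k(x,x_0e_1),\qquad F(x)=v(x)\sin(\omega x_1).$$
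Lemma A.1(b) and (A.2) give $\rho\|f\|^2\le n^{-2}$. W.h.p., both windows at index $t_0$ lie in $\{|x_1|\le r\}$, where $|f-F|\le n^{-2}$.

Let $\mu=Pv$. Integrating over the unit ball about $x_0e_1$ gives $\mu\ge n^{\beta-1-o(1)}$, so $n\mu\to\infty$. The measure $v\,dP/\mu$ is Gaussian with a fixed covariance, and $\omega\to\infty$. Hence
$$(Q-P)F=\tfrac12\int v\sin^2(\omega x_1)\,dP=(\tfrac14+o(1))\mu.$$
Also $F^2\le v^2\le v$, so the empirical averages of $F$ and $v$ have variance $O(\mu/n)=o(\mu^2)$. Thus, w.h.p.,
$$\hat Q_{t_0}f-\hat P_{t_0}f\ge\mu/5,\qquad \hat P_{t_0}f^2+\rho\|f\|^2\le3\mu.$$
It follows that $s_{t_0}^2\ge c\mu>2\nu$, because $\beta>\theta$. Hence $D<m$. □

#### A.5.3 Proof of Theorem 4.2(b)

The case $\theta>1$ follows from Theorem 4.1(c). Assume $0<\theta\le1$ and $\theta<w^2$. We use (A.10), taking $\theta_1$ so close to $\theta$ that there are constants
$$\theta_1^2/w^2<\beta_2<\beta_1<\theta.$$
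Put $r_i=R_0\sqrt{1-\beta_i}$, so that $r_1<r_2<R_0$. In view of (A.3), we must bound $(Q-P)f_L$ uniformly over $f\in\mathcal F_t$ and $t\le t_0+n$.

**The outer region.** Let $E=\{|x|>r_1\}$. Then $P(E)=n^{\beta_1-1+o(1)}$. By Markov's inequality, w.h.p. at most $n^{\beta_1+o(1)}$ of the first $4\gamma_0$ observations lie in $E$. So (A.4) gives
$$P(|f_L|\mathbf 1_E)\le n^{(\beta_1-1)/2+o(1)}+\Lambda L/n.\tag{A.11}$$

**The inner region.** Fix $\lambda$ with $\theta_1/(w\sqrt{\beta_2})<\lambda<1$, and let $K=\lceil A\ell\rceil$ for a large constant $A$. Let $\varphi$ be the standard Gaussian density. Consider $x\in\mathbb B(r_2)$ and complex $\zeta$ with $|\zeta|\le K/(\lambda\omega)=o(R_0)$.

The chord of $\mathbb B(R_0)$ through $x$ parallel to $e_1$ has half-length $a_x$, where $a_x^2-x_1^2=R_0^2-|x|^2\ge\beta_2R_0^2$. The derivative of $\zeta\mapsto\arccos((x_1+\zeta)/a_x)$ thus has modulus at most $(1+o(1))/(R_0\sqrt{\beta_2})$.

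Apply (F1) on this chord and use $J/R_0\sim(\theta_1/w)\omega$. Since $|\varphi(x+\zeta e_1)|\le\varphi(x)e^{2R_0|\zeta|}$ and $R_0=o(\omega)$, we obtain
$$|(p\varphi)(x+\zeta e_1)|\le L\varphi(x)e^{\lambda\omega|\zeta|}.$$
Cauchy's estimate on circles of radius $j/(\lambda\omega)$, together with Stirling's formula, gives
$$|\partial_1^j(p\varphi)(x)|\le CL\sqrt K\,\varphi(x)(\lambda\omega)^j,\qquad 0\le j\le K.$$

Convolve the indicator of $\mathbb B((r_1+r_2)/2)$ with $K$ copies of a standard smooth mollifier of radius $(r_2-r_1)/(2K)$. The result $\psi$ takes values in $[0,1]$, equals $1$ on $\mathbb B(r_1)$, and vanishes outside $\mathbb B(r_2)$. Placing each derivative on a different mollifier gives $|\partial_1^j\psi|\le(CK/R_0)^j$ for $j\le K$.

Since $K/R_0=o(\omega)$, integrating by parts $K$ times and using Leibniz's rule yields
$$\Big|\int\psi p\varphi\sin(\omega x_1)\,dx\Big|\le CL\sqrt K(\lambda+o(1))^K\le1/n,\tag{A.12}$$
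provided $A$ is large enough.

**Conclusion.** Write $f_L=\psi f_L+(1-\psi)f_L$. By (A.10), the first term is uniformly within $1/n$ of $\psi p$. The second is bounded in absolute value by $|f_L|\mathbf 1_E$. Combining (A.3), (A.11) and (A.12), w.h.p.
$$\max_{n\le t\le t_0+n}s_t\le n^{(\max\{\beta_1,\theta'\}-1)/2+o(1)}<\sqrt{2\nu}.$$
The change is therefore missed. □

### A.6 Proof of Proposition 5.1

The pooled statistic is the supremum of $|\hat Q_tf-\hat P_tf|$ over
$$\{f:\hat P_tf^2+\hat Q_tf^2+\rho\|f\|^2\le1\}\subset\mathcal F_t.$$
These functions are bounded by $\sqrt n$ on both windows. The argument for (A.8) gives $\nu^*\le n^{-1+o(1)}$. The class contains $k_0/2$, so the argument following (A.9) gives the matching lower bound. Finally, the pooled operator is at most $3I$, and the proof of Theorem 4.1(a) applies with $\theta=0$. □
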